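# A SHORT PROOF OF THE GABOW–TARJAN BOUND FOR THE ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bipartite graph with $n$ vertices on each side, $m$ edges, and integer costs of magnitude at most $N$. Gabow and Tarjan showed that a minimum-cost perfect matching can be found deterministically in $O(\sqrt{n}\,m\log(nN))$ time and $O(m)$ space, given unit-cost arithmetic on $O(\log(nN))$-bit words. This paper gives a short, self-contained proof. The algorithm follows the two-stage plan of Orlin and Ahuja, but each stage is a classical procedure: first deferred acceptance on lists fixed in advance, then the exact Hungarian method. Between the stages, the cost of every matched edge is lowered by one. As a result neither stage has to maintain relaxed optimality conditions. The time bound follows from the fact that one matching has nonnegative cost.

**Key words.** assignment problem, bipartite matching, scaling, deferred acceptance, Hungarian method

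**AMS subject classifications.** 05C70, 05C85, 68Q25, 90C27

## 1. Introduction.

The assignment problem asks for a perfect matching of least cost in a bipartite graph. For integer costs, Gabow and Tarjan [GT, Theorem 2.1] solved it in $O(\sqrt{n}\,m\log(nN))$ time and $O(m)$ space. Asymptotically faster methods now follow from work on minimum-cost flow [C+], [B+], [NL], but their proofs are far longer. This paper proves the theorem of Gabow and Tarjan in full. The only outside result used is Dijkstra's algorithm with a bucket queue.

Table 1 lists the earlier proofs closest to this one. All of them scale the costs and find a nearly optimal matching at each scale, an approach developed by Goldberg and Tarjan [GoT]. "Nearly optimal" is expressed by the relaxed complementary slackness conditions of Bertsekas [Ber] and Tardos [Ta]. Other scaling algorithms that reach the bound are given in [DPS11] and [GHKT].

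TABLE 1
*How one scale is carried out.*

| Source | Local work | Shortest path work |
|---|---|---|
| Gabow and Tarjan [GT] | maximal sets of disjoint augmenting paths | Hungarian search under relaxed conditions |
| Orlin and Ahuja [OA] | auction with a cap on price changes | successive shortest paths under relaxed conditions |
| Goldberg and Kennedy [GK] | push and relabel operations | global price updates under relaxed conditions |
| This paper | one pass through fixed lists | unmodified Hungarian method |

The simplest earlier proof we know is that of Orlin and Ahuja. Their auction matches all but $O(\sqrt n)$ vertices, and shortest path computations match the rest. We keep this plan, so our algorithm is a variant of theirs. The contribution is the proof, which is simpler in three respects.

First, the relaxed conditions are no longer an invariant to be checked after every bid, augmentation, and price update. No admissible or eligible edges are defined. In the first stage each vertex on one side reads through a list that does not depend on the prices. What we need is read off from the final state.

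Second, the shortest path stage needs no approximate version. The first stage ends with nonnegative costs, and every matched edge costs *exactly* one. Subtracting that unit gives a valid starting point for the ordinary Hungarian method. The unit is put back at the end of the scale, and it is the only error that the scale leaves.

Third, two matchings are never compared along alternating paths and cycles, as they are in [GT]. A single inequality, (2) below, bounds both the number of searches and the size of the bucket queue.

The ingredients are known individually. Deferred acceptance is due to Gale and Shapley [GS]. Running it over discrete price levels to approximate an optimal assignment goes back to Crawford and Knoer [CK]; see also [DGS]. Zheng and Henzinger [ZH] drive an auction for approximate matching by lists of (level, edge) pairs. It is a standard remark about auctions that relaxed optimality is exact optimality for perturbed costs. Counting free vertices through the dual objective, which is what (2) does, is also standard; see, e.g., [DPS18]. The shortest path form of Kuhn's Hungarian method [K] is due to Edmonds and Karp [EK] and Tomizawa [To].

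Section 2.1 contains the whole proof. Section 2.2 deduces the bound of [GT] for shortest paths, and § 3 has closing remarks. The rest of this section fixes notation.

The graph $G$ has a set $V_0$ of $n$ *rows*, a set $V_1$ of $n$ *columns*, and $m$ edges. An edge is written $ij$, with the row first. The given costs $c$ are integers of magnitude at most $N$. We assume $m\ge n\ge 2$ and $N\ge 1$. As in [GT], an integer of $O(\log(nN))$ bits takes $O(1)$ space, and arithmetic on such integers takes $O(1)$ time. Logarithms are binary.

A vertex is *free* if the current matching does not cover it. The symbol $\oplus$ denotes symmetric difference. For a function $g$ and a set $S$, $g(S)$ is the sum of $g$ over $S$.

Given integer edge costs $w$ and integer vertex values $y$, define
$$w^y(ij)=w(ij)-y(i)+y(j).$$
We call $w^y$ a *shift* of $w$. A shift of a shift is again a shift. Every perfect matching $P$ satisfies
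$$w^y(P)=w(P)-\bigl(y(V_0)-y(V_1)\bigr), \tag{1}$$
so a shift changes the cost of all perfect matchings by the same amount.

## 2. Matching and shortest paths.

### 2.1. The algorithm and its analysis.

Assume for now that $G$ has a perfect matching. The aim is to shift the costs so that they are nonnegative and some perfect matching is cheap. The following form of an observation of Bertsekas [Ber] shows that this is enough.

LEMMA 2.1. *Let $w\ge0$ be a shift of $(n+1)c$. A perfect matching $M$ with $w(M)\le n$ has minimum cost for $c$.*

*Proof.* For any perfect matching $P$, (1) gives $(n+1)(c(M)-c(P))=w(M)-w(P)\le n$. Hence the integer $c(M)-c(P)$ is at most zero. □

The work is done by a procedure *refine*. It receives integer costs $w\ge0$ for which some perfect matching $P$ has $w(P)\le 3n$. It returns a nonnegative shift of $w$, and a perfect matching whose shifted cost is at most $n$. The matching $P$ is used only in the analysis.

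The *main routine* forms $\bar c=(n+1)(c+N)$, which is a nonnegative shift of $(n+1)c$. It writes each $\bar c(e)$ with $k=\lfloor\log(2(n+1)N)\rfloor+1$ bits, most significant first. Starting from $w=0$, it does the following for $s=1,\dots,k$:

> Set $w(e)\leftarrow 2w(e)+(\text{bit } s \text{ of } \bar c(e))$ for every edge $e$. Then call *refine*, and let $w$ and $M$ be the costs and matching that it returns.

After $s$ scales, $w$ is a nonnegative shift of $\lfloor \bar c/2^{k-s}\rfloor$ under which some perfect matching costs at most $n$. For $s=0$ this holds with any perfect matching. Doubling and adding a bit raises the cost of that matching to at most $3n$, so *refine* applies and restores the claim. After scale $k$, Lemma 2.1 shows that $M$ is optimal. Since $k=O(\log(nN))$, it remains to carry out *refine* in $O(\sqrt n\,m)$ time.

Let $L=\lceil\sqrt n\,\rceil$. An *offer* of row $i$ is a pair $(x,ij)$, where $x\in\{1,\dots,L\}$ and $ij$ is an edge. The *list* of $i$ holds all its offers with $x=1$, then all those with $x=2$, and so on. One can think of $x$ as what the row spends, of which the column receives $x-w(ij)$. Each column holds on to the best offer it has received.

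**procedure** *refine*.

*Step* 1 (deferred acceptance). Start with $M=\emptyset$ and $y=0$. While some free row has not finished its list, let it make its next offer $(x,ij)$. If $x-w(ij)>y(j)$, put $ij$ in $M$, remove any other matched edge at $j$, and set
$$y(j)\leftarrow x-w(ij),\qquad y(i)\leftarrow x-1.$$
When every free row has finished its list, set $y(i)\leftarrow L$ for each free row $i$.

*Step* 2 (discount). Let $\chi$ be $1$ on the edges now in $M$ and $0$ on the others. The function $\chi$ stays fixed from here on. Set $r\leftarrow w^y-\chi$.

*Step* 3 (Hungarian method). Repeat the following until $M$ is perfect. Direct matched edges from column to row and all other edges from row to column, with lengths $r$. Choose a free row $u$, and let $d(v)\le\infty$ be the distance from $u$ to $v$. Let $Q$ be a simple shortest path from $u$ to a nearest free column, and let $D$ be its length. Set
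$$z(v)=D-\min\{D,d(v)\},\qquad r\leftarrow r^z,\qquad M\leftarrow M\oplus Q.$$

*Step* 4. Return $r+\chi$ and $M$. □

LEMMA 2.2. *After Step 2, $r$ is nonnegative and vanishes on $M$. If $f$ rows are free at that point, then*
$$0\le r(P)\le 4n-Lf. \tag{2}$$

*Proof.* The value of a column never decreases. So once an offer $(x,ij)$ has been made, whether accepted or not, $x-w(ij)\le y(j)$ holds from then on.

Consider an edge $ij$ at the end of Step 1. If $y(i)=0$, then clearly $w^y(ij)\ge0$. Otherwise $i$ has made the offer $(y(i),ij)$, since it has either finished its list or reached an offer with $x=y(i)+1$. Again $w^y(ij)\ge0$. If $ij\in M$, neither $y(i)$ nor $y(j)$ has changed since $ij$ last entered $M$, so $w^y(ij)=1$. This proves the first assertion, and with it $r(P)\ge0$.

A matched edge $ij$ has $y(i)-y(j)=w(ij)-1\ge-1$. A free row has value $L$. A free column has never accepted an offer, so it has value $0$. Hence $y(V_0)-y(V_1)\ge Lf-n$, and (1) gives $r(P)\le w^y(P)\le 3n-(Lf-n)$. □

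The next lemma is the usual justification of the Hungarian method, included for completeness.

LEMMA 2.3. *Suppose an iteration of Step 3 starts with $r$ nonnegative and vanishing on $M$. Then $Q$ exists and $D\le r(P)$. The iteration preserves both properties of $r$, enlarges $M$ by one edge, and decreases $r(P)$ by $D$.*

*Proof.* First let $D\ge0$ be any integer such that no free column has distance less than $D$, and define $z$ as in Step 3. An unmatched edge $ij$ has $d(j)\le d(i)+r(ij)$, so $z(i)-z(j)\le r(ij)$. A matched edge $ij$ has length zero and is the only edge entering $i$, so $z(i)=z(j)$. Thus $r^z$ is nonnegative and vanishes on $M$.

No edge enters a free row, so $z$ vanishes on every free vertex except $u$, where it equals $D$. By (1),
$$0\le r^z(P)=r(P)-D.$$
This rules out $D=r(P)+1$, so some free column has distance at most $r(P)$.

Now take $D$ and $Q$ as in Step 3. Each unmatched edge $ij$ of $Q$ has $d(i)+r(ij)=d(j)\le D$, so $r^z(ij)=0$. The path $Q$ alternates and joins two free vertices. Hence $M\oplus Q$ is a matching with one more edge, and $r^z$ vanishes on it. □

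The two lemmas show that *refine* is correct. Step 3 ends with $M$ perfect, $r\ge0$, and $r(M)=0$. Since $r$ is a shift of $w-\chi$, the returned function $r+\chi$ is a nonnegative shift of $w$. Under it, $M$ costs $\chi(M)\le n$.

Now consider time and space. There are $Lm$ offers, and Step 1 makes each at most once. The lists are not stored: a row keeps only its current $x$ and its place in its adjacency list. Free rows with unfinished lists wait on a stack. So Step 1 uses $O(\sqrt n\,m)$ time and $O(m)$ space.

By (2), Step 3 has $f\le4\sqrt n$ iterations. By (2) and Lemma 2.3, each has $D\le4n$, so it needs only the distances that are at most $4n$. For nonnegative integer lengths, Dijkstra's algorithm finds all distances up to a bound $B$, with their paths, in $O(n+m+B)$ time and space [D]. (It keeps each vertex in a bucket indexed by its tentative distance, ignores values above $B$, and scans the buckets once in increasing order.) So Step 3 also uses $O(\sqrt n\,m)$ time and $O(m)$ space.

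The numbers stay small. In Step 1, $0\le y\le L\le n$. In Step 3, $0\le z\le D$, and the values $D$ sum to at most $4n$ by (2) and Lemma 2.3. Thus *refine* raises no cost by more than $5n$, and a scale takes the largest cost from $W$ to at most $2W+5n+1$. All numbers therefore have magnitude $O(2^kn)=O(n^2N)$.

Finally, drop the assumption that $G$ has a perfect matching. Stop the algorithm if $f>4\sqrt n$, or if a search finds no free column within distance $4n$. We have shown that neither happens when a perfect matching exists. When none exists, one of the two must happen in the first scale, after at most $4\sqrt n$ searches. This completes the proof.

THEOREM 2.1 (Gabow and Tarjan). *Let $G$ be a bipartite graph with $n$ vertices on each side, $m$ edges, and integer costs of magnitude at most $N$. In the model of § 1, a deterministic algorithm finds a minimum-cost perfect matching of $G$, or reports that $G$ has no perfect matching, in $O(\sqrt n\,m\log(nN))$ time and $O(m)$ space.* □

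### 2.2. Extension to shortest paths.

Gabow and Tarjan derive a bound for shortest paths by first computing exact dual variables. That computation can be skipped, because the final costs $w$ already serve as lengths for Dijkstra's algorithm. The reduction to matching below is the usual one; see [G]. Finishing from approximate potentials on multiplied lengths is also a known device, used for instance in [BNW].

COROLLARY 2.1. *Let a directed graph have $n$ vertices, $m\ge n$ edges, integer lengths $\ell$ of magnitude at most $N$, and no negative cycle. Shortest paths from a given source can be found in $O(\sqrt n\,m\log(nN))$ time and $O(m)$ space.*

*Proof.* Delete any loops. For each vertex $v$ create a row $v$, a column $v'$, and an edge $vv'$ of cost $0$. These edges form a perfect matching $I$. For each directed edge $uv$ create an edge $uv'$ of cost $\ell(uv)$. The cost of any perfect matching is the length of a union of disjoint cycles, so $I$ has minimum cost.

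The main routine ends with $w=((n+1)c)^y\ge0$ for some $y$, and with $w(I)\le w(M)\le n$. Since $w(vv')=y(v')-y(v)$,
$$w(uv')=(n+1)\ell(uv)-y(u)+y(v)+w(vv').$$
Give each directed edge $uv$ the new length $w(uv')$. A simple path $Q$ from $a$ to $b$ then has new length $(n+1)\ell(Q)-y(a)+y(b)$, plus a term between $0$ and $w(I)\le n$. So a simple path that is shortest for the new lengths is shortest for $\ell$. Dijkstra's algorithm with a binary heap finds a tree of such paths in $O(m\log n)$ time. □

## 3. Concluding remarks.

The square root comes from one trade-off. Lists with $L$ levels take $O(Lm)$ time to read, and by (2) they leave at most $4n/L$ searches of $O(m)$ time each. Approximation is still present, but it is confined to the discount $\chi$, which neither stage has to take into account.

Like the algorithm of Orlin and Ahuja, *refine* uses two subroutines. We do not know an equally short proof that uses only one. We have not treated the degree-constrained subgraph, transportation, and flow problems that are also studied in [GT].

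## REFERENCES

[B+] J. VAN DEN BRAND, L. CHEN, R. KYNG, Y.P. LIU, R. PENG, M. PROBST GUTENBERG, S. SACHDEVA, AND A. SIDFORD, *A deterministic almost-linear time algorithm for minimum-cost flow*, Proc. 64th IEEE Symposium on Foundations of Computer Science, 2023.

[Ber] D.P. BERTSEKAS, *The auction algorithm: A distributed relaxation method for the assignment problem*, Ann. Oper. Res., 14 (1988), pp. 105–123.

[BNW] A. BERNSTEIN, D. NANONGKAI, AND C. WULFF-NILSEN, *Negative-weight single-source shortest paths in near-linear time*, Proc. 63rd IEEE Symposium on Foundations of Computer Science, 2022.

[C+] L. CHEN, R. KYNG, Y.P. LIU, R. PENG, M. PROBST GUTENBERG, AND S. SACHDEVA, *Maximum flow and minimum-cost flow in almost-linear time*, arXiv:2203.00671, 2022.

[CK] V.P. CRAWFORD AND E.M. KNOER, *Job matching with heterogeneous firms and workers*, Econometrica, 49 (1981), pp. 437–450.

[D] R.B. DIAL, *Algorithm 360: Shortest path forest with topological ordering*, Comm. ACM, 12 (1969), pp. 632–633.

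[DGS] G. DEMANGE, D. GALE, AND M. SOTOMAYOR, *Multi-item auctions*, J. Political Economy, 94 (1986), pp. 863–872.

[DPS11] R. DUAN, S. PETTIE, AND H.-H. SU, *Scaling algorithms for approximate and exact maximum weight matching*, arXiv:1112.0790, 2011.

[DPS18] ———, *Scaling algorithms for weighted matching in general graphs*, ACM Trans. Algorithms, 14 (2018).

[EK] J. EDMONDS AND R.M. KARP, *Theoretical improvements in algorithmic efficiency for network flow problems*, J. ACM, 19 (1972), pp. 248–264.

[G] H.N. GABOW, *Scaling algorithms for network problems*, J. Comput. System Sci., 31 (1985), pp. 148–168.

[GHKT] A.V. GOLDBERG, S. HED, H. KAPLAN, AND R.E. TARJAN, *Minimum-cost flows in unit-capacity networks*, Theory Comput. Syst., 61 (2017), doi:10.1007/s00224-017-9776-7.

[GK] A.V. GOLDBERG AND R. KENNEDY, *Global price updates help*, SIAM J. Discrete Math., 10 (1997), pp. 551–572.

[GoT] A.V. GOLDBERG AND R.E. TARJAN, *Finding minimum-cost circulations by successive approximation*, Math. Oper. Res., 15 (1990), pp. 430–466.

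[GS] D. GALE AND L.S. SHAPLEY, *College admissions and the stability of marriage*, Amer. Math. Monthly, 69 (1962), pp. 9–15.

[GT] H.N. GABOW AND R.E. TARJAN, *Faster scaling algorithms for network problems*, SIAM J. Comput., 18 (1989), pp. 1013–1036.

[K] H.W. KUHN, *The Hungarian method for the assignment problem*, Naval Res. Logist. Quart., 2 (1955), pp. 83–97.

[NL] *Maximum flow and minimum-cost flow in near-linear time*, arXiv:2612.21496, 2026.

[OA] J.B. ORLIN AND R.K. AHUJA, *New scaling algorithms for the assignment and minimum mean cycle problems*, Math. Programming, 54 (1992), pp. 41–56.

[Ta] É. TARDOS, *A strongly polynomial minimum cost circulation algorithm*, Combinatorica, 5 (1985), pp. 247–255.

[To] N. TOMIZAWA, *On some techniques useful for solution of transportation network problems*, Networks, 1 (1971), pp. 173–194.

[ZH] D.W. ZHENG AND M. HENZINGER, *Multiplicative auction algorithm for approximate maximum weight bipartite matching*, arXiv:2301.09217, 2023.
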